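\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
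\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\out}{\mathit{out}}\newcommand{\inn}{\mathit{in}}

\title{Near-Linear M\"obius and Zeta Transforms on Minor-Free DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeta transform on a directed acyclic graph (DAG) sums a function over the descendants of every vertex, and the M\"obius transform inverts it. We show that if the DAG has $n$ vertices and its underlying undirected graph has no $K_h$ minor, then both transforms can be computed deterministically in time $O_h(n\log^c n)$, where $c$ is an absolute constant. The bound includes all precomputation, counts additions and subtractions at unit cost, and does not depend on the width of the poset. In particular, the number of vertices reachable from each vertex of a $K_h$-minor-free digraph can be found in near-linear time for every fixed $h$. The best earlier techniques known to us give $n^{2-\Theta(1/h)}$. Our algorithm partitions the transitive closure into complete bipartite graphs of near-linear total size. Its analysis uses a second result: the sets of descendants induce only $O_h(m^{35})$ different subsets on any $m$ vertices, with an exponent independent of $h$. Under the strong exponential time hypothesis, no truly subquadratic algorithm exists already for DAGs of degree three that can be drawn with one crossing per edge.
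\end{abstract}

\section{Introduction}

Let $(\cP,\preceq)$ be a partially ordered set (poset) with $n$ elements and M\"obius function $\mu$. M\"obius inversion~\cite{rota} relates two functions $f,g$ on $\cP$ by
\begin{equation}\label{eq:inv}
g(x)=\sum_{y\preceq x}f(y)\ \text{ for all }x\quad\Longleftrightarrow\quad f(x)=\sum_{y\preceq x}\mu(y,x)g(y)\ \text{ for all }x.
\end{equation}
The map $f\mapsto g$ is the \emph{zeta transform} and its inverse is the \emph{M\"obius transform}. We take the poset to be given by a DAG $\cG=(\cP,\cE)$ in which $y\preceq x$ means that $x$ has a directed path to $y$.

Pegolotti, Seifert, and P\"uschel~\cite{psp} compute both transforms with $O(nk)$ operations after a precomputation, where $k$ is the width of $\cP$. Their aim is to make the transforms scale to large sparse DAGs. However, even an oriented tree can have width $\Theta(n)$, and then the bound is quadratic. This leaves the question of which DAGs have transforms in near-linear time, as one expects from a fast Fourier transform. Sparsity alone does not suffice, unless the strong exponential time hypothesis (SETH) fails~\cite{borassi}.

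In this paper we prove that it suffices to exclude any fixed minor. If the underlying undirected graph of $\cG$ has no $K_h$ minor, then both transforms take time $O_h(n\log^c n)$, precomputation included, for an absolute constant $c$. This covers planar DAGs, DAGs of bounded genus or treewidth, and their clique sums, also after adding a bounded number of arbitrary vertices. Under SETH it settles the exponent of $n$ for every minor-closed class of graphs: it is $2$ for the class of all graphs and at most $1$ for every other class.

The main obstacle is double counting. Like~\cite{psp}, we describe reachability by positions on chains. We use only polylogarithmically many chains at a time, as separators, and so a comparable pair may be connected through many of them. Inclusion--exclusion and range searching remove the overlap, but their usual bounds are exponential in the number of chains. We show that the actual cost of range searching is bounded by the number of different ways in which vertices can reach a small set of marked vertices. We then show that this number is a polynomial whose degree is bounded independently of $h$.

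\mypar{Related work}
Fast transforms go back to Yates's algorithm for the powerset~\cite{yates}. Bj\"orklund et al.~\cite{bjorklund} need $O(n\nu)$ operations on lattices with $\nu$ irreducibles. Kaski, Kohonen, and Westerb\"ack~\cite{kkw} need one operation per edge of the cover graph on semimodular lattices and on posets with a suitable edge labeling.

For minor-free digraphs, the closest work uses VC dimension. Le and Wulff-Nilsen~\cite{lw} bound the VC dimension of directed balls by $h-1$. Karczmarz and Zheng~\cite[Sec.~1.1]{kz} use this to tabulate all reachability patterns in time $n^{2-\Theta(1/h)}$, and their scheme adapts to sums over descendants. We know of no better bound for this problem. In planar digraphs, Voronoi diagrams give $\tilde O(n^{5/3})$ time for related sums over all pairs~\cite{cabello,gkmsw}, and they have been used to count reachable vertices~\cite{ks}.

Much more is known for \emph{deciding} reachability. Thorup~\cite{thorup} gave a near-linear oracle for planar digraphs, using separators made of directed paths. Bhattacharyya et al.~\cite{tcs}, building on Abraham and Gavoille~\cite{ag}, gave transitive-closure spanners of near-linear size for minor-free digraphs. A recent preprint~\cite{spd} constructs reachability oracles for these digraphs in near-linear time. Such structures may witness a comparable pair many times, whereas a sum must count it once. The difference is real: Find et al.~\cite{find}, motivated by zeta transforms, proved a polynomial gap between circuits that may count a term repeatedly and addition-only circuits that may not.

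We borrow several techniques. Alternating forward and backward searches are from~\cite{thorup}. Combining separators with orthogonal range searching~\cite{bentley} is due to Cabello and Knauer~\cite{ck}. They use a bounded number of coordinates, which would also be the natural route for planar DAGs. Further sources are named where we use them.

\mypar{Applications}
With $f=1$, the zeta transform counts the descendants of every vertex and gives the exact size of the transitive closure~\cite{borassi}. The M\"obius transform of a unit vector gives all values $\mu(y,\cdot)$ for a fixed $y$. In the causal signal processing of~\cite{swp} with Boolean edge weights, the two transforms are the Fourier transform and its inverse, so our result is a fast Fourier transform for minor-free DAGs.

\section{Background}

We fix notation, explain how chains encode reachability, and state the results on graph minors that we use.

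\mypar{Notation}
Sets and graphs are written in calligraphic letters. Logarithms are binary unless a base is shown, and $O_h$ hides factors that depend only on $h$. Graph computations take place on a word RAM. An addition or subtraction of function values counts as one operation.

\subsection{Posets, Chains, and Traces}

For a DAG $\cG=(\cP,\cE)$ without parallel edges, let $\out(x)=\{y \mid y\preceq x\}$ and $\inn(y)=\{x \mid y\preceq x\}$. Both extend to sets by taking unions. The zeta matrix $Z$ has a $1$ in position $(x,y)$ if $y\preceq x$, and a $0$ otherwise. The words \emph{adjacent}, \emph{connected}, \emph{walk}, and \emph{minor} refer to the underlying undirected graph.

\mypar{Chains}
All our chains are directed paths $\cZ=(z_1\to\dots\to z_t)$, possibly with $t=1$. Different chains may intersect. Define
\[
p_\cZ(x)=\min\{i \mid z_i\preceq x\},\qquad q_\cZ(y)=\max\{i \mid y\preceq z_i\},
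\]
with the values $t+1$ and $0$, respectively, if no such $i$ exists. The map $p_\cZ$ is Simon's \emph{niv} map~\cite{simon}, on which~\cite{psp} is based. We say that $\cZ$ \emph{catches} the pair $(x,y)$ if $y\preceq z_i\preceq x$ for some $i$. Equivalently,
\begin{equation}\label{eq:catch}
p_\cZ(x)\le q_\cZ(y).
\end{equation}
A list of chains catches a pair if one of its members does.

\mypar{Traces}
The \emph{trace} of a vertex $x$ on a set $\cT$ of \emph{terminals} is $\out(x)\cap\cT$, and the trace of a set $\cQ$ is $\out(\cQ)\cap\cT$. Let $\tau(m)$ be the largest number of different traces of vertices on a set of at most $m$ terminals, in $\cG$ or in its reverse.

\subsection{Graph Minors}\label{sec:minors}

A minor is obtained by deleting vertices and edges and contracting connected sets. Throughout, $h\ge3$ is fixed. There is an integer $d=O(h\sqrt{\log h})$ such that every simple $K_h$-minor-free graph on $t$ vertices has at most $dt$ edges~\cite{kostochka,thomason}.

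\begin{theorem}[Reed and Wood~\cite{rw}]\label{th:rw}
In a $K_h$-minor-free graph on $t$ vertices with nonnegative vertex weights, one can find in time $O_h(t)$ a set of $O_h(t^{2/3})$ vertices whose deletion leaves no component with more than $2/3$ of the total weight.
\end{theorem}

\begin{theorem}[Le and Wulff-Nilsen~{\cite[Thm.~5]{lw}}]\label{th:vc}
In a $K_h$-minor-free digraph, the directed balls, and in particular the sets $\out(x)$, have VC dimension at most $h-1$.
\end{theorem}

By the Sauer--Shelah lemma, Theorem~\ref{th:vc} gives $\tau(m)=O_h(m^{h-1})$.

\mypar{The structure theorem}
The following is needed only in Section~\ref{sec:traces}, and no algorithm computes it. A graph $\cH$ is \emph{$\kappa$-almost embeddable} if, after deleting at most $\kappa$ vertices called \emph{apices}, it is a union $\cH_0\cup\cH_1\cup\dots\cup\cH_s$ with $s\le\kappa$ such that:
\begin{enumerate}
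\item $\cH_0$ is embedded in a closed surface of Euler genus at most $\kappa$. The surface contains $s$ disjoint closed discs that meet $\cH_0$ only in vertices on their boundaries.
\item The \emph{vortices} $\cH_1,\dots,\cH_s$ are pairwise disjoint. The vertices that $\cH_i$ shares with $\cH_0$ are the \emph{boundary vertices} $v_1,\dots,v_b$ of the $i$-th disc, listed in order around it.
\item Each vortex has a path decomposition with bags $\cB_1,\dots,\cB_b$ such that $v_j\in\cB_j$ and $|\cB_j|\le\kappa$.
\end{enumerate}
Every subgraph of such a graph has average degree $O_\kappa(1)$. Hence its cliques have size $O_\kappa(1)$, and any $t\geq1$ of its vertices span $O_\kappa(t)$ cliques.

In a tree decomposition, the \emph{adhesion set} of a tree edge is the intersection of its two bags. The \emph{torso} of a node is the graph induced by its bag, with each incident adhesion set completed to a clique.

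\begin{theorem}[Robertson and Seymour~\cite{rs}]\label{th:rs}
For every $h$ there is a $\kappa$ such that every $K_h$-minor-free graph has a tree decomposition whose torsos are $\kappa$-almost embeddable.
\end{theorem}

\section{Main results}

We first state the factorization of $Z$ and derive both transforms from it. Then we state the two theorems behind the factorization, and show where the result stops.

A \emph{rectangle} is a product $\cA\times\cB$ of nonempty subsets of $\cP$. Its \emph{size} is $|\cA|+|\cB|$.

\begin{theorem}[Rectangle partition]\label{th:main}
Let $\cG$ be a $K_h$-minor-free DAG with $n\ge2$ vertices, and let $\gamma=\min(h-1,35)$. The set $\{(x,y) \mid y\prec x\}$ has a partition into rectangles of total size $O_h(n\log^{4\gamma+1}n)$. A deterministic algorithm computes it in time $O_h(n\log^{4\gamma+5}n)$.
\end{theorem}

Let the rectangles be $\cA_j\times\cB_j$. Take the indicator vectors of the $\cA_j$ as the columns of a matrix $U$, and those of the $\cB_j$ as the rows of a matrix $V$. Then
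\begin{equation}\label{eq:fact}
Z=I+UV,
\end{equation}
and the number of nonzero entries in $U$ and $V$ is the total size of the partition.

\mypar{Fast zeta transform}
By~\eqref{eq:fact}, it suffices to compute
\[
s_j=\sum_{y\in\cB_j}f(y)\quad\text{and then}\quad g(x)=f(x)+\sum_{j:\,x\in\cA_j}s_j .
\]
Every sum has at most $n$ terms, since the sets $\cB_j$ with $x\in\cA_j$ are disjoint. Balanced addition trees thus give depth $O(\log n)$.

\mypar{Fast M\"obius transform}
Visit the elements along a linear extension, smallest first, and set
\[
f(x)=g(x)-\sum_{j:\,x\in\cA_j}s_j .
\]
Compute each $s_j$ when it is first needed. This is possible because $x\in\cA_j$ and $y\in\cB_j$ imply $y\prec x$. The operation count is the same as for the zeta transform, and we obtain the following.

\begin{corollary}\label{co:main}
There is an absolute constant $c$ such that, on $K_h$-minor-free DAGs, both transforms in~\eqref{eq:inv} can be computed over any abelian group in deterministic time $O_h(n\log^cn)$, including precomputation. Once precomputed, the zeta transform is a circuit of depth $O(\log n)$ that uses only additions.
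\end{corollary}

Sums over reachable sets in $K_h$-minor-free digraphs with cycles take the same time. Indeed, we can contract the strongly connected components, which gives a minor, and add the values within each component.

\mypar{An example}
Consider the DAG with the two paths $1\to2\to4$ and $1\to3\to4$. The chains $(2)$ and $(3)$ catch the rectangles $\{1,2\}\times\{2,4\}$ and $\{1,3\}\times\{3,4\}$. Using both would add $f(4)$ to $g(1)$ twice. A valid partition consists of $\{1\}\times\{2,3\}$ and $\{1,2,3\}\times\{4\}$.

\mypar{The two ingredients}
The first ingredient of Theorem~\ref{th:main} bounds the cost of removing such overlaps.

\begin{theorem}[Few traces]\label{th:traces}
Every $K_h$-minor-free DAG satisfies $\tau(m)=O_h(m^{35})$.
\end{theorem}

With Theorem~\ref{th:vc}, this gives $\tau(m)=O_h(m^\gamma)$. Theorem~\ref{th:traces} cannot follow from a better bound on the VC dimension, since a directed subgraph of $K_{h-2,t}$ can realize every subset of $h-2$ terminals when $t$ is large.

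The second ingredient supplies the chains. We only need to separate vertices that are joined by walks with few changes of direction.

\begin{definition}
An \emph{$r$-walk} is a walk that consists of at most $r$ directed paths, each traversed forwards or backwards. The \emph{$r$-ball} of a vertex $x$ is the set of vertices joined to $x$ by an $r$-walk.
\end{definition}

\begin{theorem}[Chain separators]\label{th:sep}
Given a $K_h$-minor-free DAG with $n$ vertices and an integer $r\ge1$, one can find $O_h(r)$ chains such that, after deleting their vertices, every $r$-ball has at most $2n/3$ vertices. The algorithm is deterministic and takes time $O_h(rn\log^3(2n))$.
\end{theorem}

This is a statement in the spirit of the path separators of~\cite{thorup,ag,spd}. We give a direct proof of the form that we need.

\mypar{Limits}
The next proposition is a variant of the reductions in~\cite{borassi,aww}. It shows that, under SETH, an excluded minor cannot be replaced by bounded degree or by few crossings per edge, and that the dependence on $h$ cannot be subexponential.

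\begin{proposition}\label{pr:limits}
Assume SETH, let $\varepsilon>0$, and count precomputation in the running time. The zeta transform cannot be computed in time $O(n^{2-\varepsilon})$ on all DAGs of maximum degree three that have a drawing with at most one crossing per edge. Nor can it be computed in time $2^{o(h)}n^{2-\varepsilon}$ on $K_h$-minor-free DAGs when $h$ is part of the input.
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^D$. Under SETH there is no $\delta>0$ such that, for every constant $C$ and $D=C\log N$, an orthogonal pair $a_i,b_j$ can be detected in time $O(N^{2-\delta})$~\cite{williams}.

Draw $D$ horizontal paths directed to the right. Cross them with $2N$ vertical paths directed downwards, first one for each $a_i$ and then one for each $b_j$. Each path has one vertex just before each crossing. At the $t$-th crossing of a vertical path, join these two vertices if the $t$-th entry of its vector is $1$. Direct this edge towards the horizontal path for an $a_i$, and away from it for a $b_j$.

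The DAG has $O(ND)$ vertices, maximum degree three, and at most one crossing per edge. Its pathwidth is $O(D)$, so it excludes $K_h$ for some $h=O(D)$. Let $f$ be the indicator function of the last vertices of the paths of the $b_j$. At the first vertex of the path of $a_i$, the zeta transform counts the $b_j$ that are not orthogonal to $a_i$. Either running time would thus detect an orthogonal pair in time $N^{2-\varepsilon+o(1)}$ for every $C$.
\end{proof}

\section{Algorithms}

In this section we derive Theorem~\ref{th:main} from the two ingredients, and then prove Theorem~\ref{th:sep}.

\subsection{Constructing the Partition}

\mypar{Removing overlaps}
The key step is range searching with one coordinate per chain. The usual analysis places a vertex in $O(\log n)^k$ rectangles when there are $k$ coordinates. Counting traces gives a bound that is polynomial in $k$.

\begin{lemma}\label{le:split}
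Let $\cL$ be a list of $k\ge1$ chains, let $\cA,\cB\subseteq\cP$, and put $L=\lceil\log(2n+4)\rceil$. Suppose that $p_\cZ$ on $\cA$ and $q_\cZ$ on $\cB$ are given for all $\cZ\in\cL$. In time $O(kL\,\tau(kL)(|\cA|+|\cB|))$ one can partition $\cA\times\cB$ into rectangles of total size at most $\tau(kL)(|\cA|+|\cB|)$, such that every chain in $\cL$ catches either all or none of the pairs in each rectangle.
\end{lemma}

\begin{proof}
Write $a_\cZ(x)=2p_\cZ(x)$ and $b_\cZ(y)=2q_\cZ(y)+1$ with $L$ bits. These numbers always differ. By~\eqref{eq:catch}, $\cZ$ catches $(x,y)$ exactly if $a_\cZ(x)<b_\cZ(y)$.

To \emph{split} a rectangle along $\cZ$, divide its first side into $\cA_0,\cA_1$ by the leading bit of $a_\cZ$, and its second side into $\cB_0,\cB_1$ by the leading bit of $b_\cZ$. Output $\cA_0\times\cB_1$ and $\cA_1\times\cB_0$, on which the comparison is decided. Continue with the next bit on $\cA_0\times\cB_0$ and $\cA_1\times\cB_1$. Discard every product with an empty side. This takes $O(L)$ time per vertex. Starting from $\cA\times\cB$, split all current rectangles along each chain in turn.

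Fix $x\in\cA$. The rectangle that contains $(x,y)$ is determined by the position, for each $\cZ$, of the first bit in which $b_\cZ(y)$ differs from $a_\cZ(x)$. The numbers that first differ from $a_\cZ(x)$ in a given position form an interval. So for each $\cZ$ the position is determined by at most $L$ tests $q_\cZ(y)\ge i$, with thresholds $i$ that depend only on $x$ and $\cZ$. Such a test is either constant or equivalent to $y\preceq z_i$. Hence there is a set $\cT_x$ of at most $kL$ vertices such that the rectangle containing $(x,y)$ is determined by $\inn(y)\cap\cT_x$. It follows that $x$ is on the first side of at most $\tau(kL)$ rectangles.

Symmetrically, a test $p_\cZ(x)\le i$ is constant or equivalent to $z_i\preceq x$. So each $y\in\cB$ is on the second side of at most $\tau(kL)$ rectangles. Both bounds also hold after each intermediate chain, which gives the running time.
\end{proof}

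\mypar{Forming subproblems}
Small balls give small subproblems with little overlap. We use the region growing of Awerbuch and Peleg~\cite{ap}.

\begin{lemma}\label{le:cover}
Let $\cH$ be a $K_h$-minor-free DAG with $t\le n$ vertices, let $\varepsilon>0$, and let $r\ge2+2\log_{1+\varepsilon}n$. In time $O_h(rt)$ one can partition the vertices of $\cH$ into sets $\cU_j$ and compute $\cC_j=\out_\cH(\cU_j)$, such that every $\cC_j$ lies in an $r$-ball of $\cH$ and $\sum_j|\cC_j|\le(1+\varepsilon)t$.
\end{lemma}

\begin{proof}
We keep the set $\cV$ of unassigned vertices closed under $\out_\cH$. Pick $z\in\cV$, and set $\cU=\inn_\cH(z)\cap\cV$ and $\cC=\out_\cH(\cU)$. While $|\cC|>(1+\varepsilon)|\cU|$, replace $\cU$ by $\inn_\cH(\cC)\cap\cV$ and recompute $\cC=\out_\cH(\cU)$. Then output $\cU$ and $\cC$, remove $\cU$ from $\cV$, and repeat. No edge leads from $\cV\setminus\cU$ to $\cU$, so $\cV$ stays closed.

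The stopping condition gives the bound on $\sum_j|\cC_j|$. Each replacement enlarges $\cU$ by a factor greater than $1+\varepsilon$. So $\cC$ is computed at most $r/2$ times per output, and it lies in the $r$-ball of $z$. If we delete assigned vertices from the graph, each search examines only edges inside the final set $\cC$. There are at most $d|\cC|$ of these, which gives the running time.
\end{proof}

\mypar{The recursion}
Fix, for the whole computation,
\[
\ell=1+\lceil\log_{3/2}n\rceil,\qquad \varepsilon=1/\ell,\qquad r=\lceil2+2\log_{1+\varepsilon}n\rceil=O(\log^2n).
\]
A call of Algorithm~\ref{alg:part} receives sets $\cS\subseteq\cC\subseteq\cP$, the induced subgraph $\cG[\cC]$, and a list $\cL$ of chains. It maintains two invariants:
\begin{enumerate}
\item[(a)] Every directed path of $\cG$ that starts in $\cC$ and leaves $\cC$ meets a chain of $\cL$.
\item[(b)] For every $\cZ\in\cL$, the maps $p_\cZ$ and $q_\cZ$, \emph{taken in the whole graph $\cG$}, are stored on $\cC$.
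\end{enumerate}
The first call is $\textsc{Partition}(\cP,\cP,\emptyset)$.

\begin{algorithm}[ht]
\caption{$\textsc{Partition}(\cS,\cC,\cL)$}\label{alg:part}
\begin{algorithmic}[1]
\ENSURE A rectangle partition of the pairs $(x,y)$ with $x\in\cS$ and $y\preceq x$ that $\cL$ does not catch.
\STATE Apply Theorem~\ref{th:sep} to $\cG[\cC]$ and $r$. Let $\cL'$ be $\cL$ together with the new chains.
\STATE Compute $p_\cZ$ and $q_\cZ$ on $\cC$ for every new chain $\cZ$.
\STATE Apply Lemma~\ref{le:split} to $\cL'$ and $\cS\times\cC$. Output the rectangles caught by $\cL'$ but not by $\cL$.
\STATE Let $\cH$ be $\cG[\cC]$ without the vertices of the new chains. Apply Lemma~\ref{le:cover} to $\cH$.
\STATE Call $\textsc{Partition}(\cS\cap\cU_j,\cC_j,\cL')$ for every $j$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Invariants.} Consider a directed path that starts in $\cC_j$ and leaves it. Since $\cC_j$ is closed under $\out_\cH$, the path leaves $\cH$. So it meets a new chain or leaves $\cC$, and (a) is preserved.

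For (b), let $\cZ=(z_1\to\dots\to z_t)$ be a new chain and let $x\in\cC$. By (a), $z_i\preceq x$ holds exactly if $x$ reaches $z_i$ within $\cG[\cC]$ or $\cL$ catches $(x,z_i)$. One pass over $\cG[\cC]$ in topological order finds, for all $x$, the least $i$ of the first kind. The second condition is monotone in $i$. It can be tested in time $O(1+|\cL|)$ by~\eqref{eq:catch}, since both $x$ and $z_i$ lie in $\cC$. Binary search thus finds the least $i$ of the second kind, and the smaller of the two is $p_\cZ(x)$. The map $q_\cZ$ is computed in the same way from the pairs $(z_i,y)$.

\emph{Correctness.} Let $x\in\cS$ and $y\preceq x$, and suppose that $\cL$ does not catch $(x,y)$. By (a), $y\in\cC$. If $\cL'$ catches the pair, then line~3 outputs it once and no recursive call does. Otherwise $x$ lies on no new chain, so it belongs to exactly one $\cU_j$. By induction, that call outputs the pair once. No other pairs are output, since caught pairs are comparable.

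The first call therefore partitions $\{(x,y) \mid y\preceq x\}$. By antisymmetry, the two sides of a rectangle $\cA\times\cB$ share at most one vertex $x$. If they share one, replace the rectangle by $(\cA\setminus\{x\})\times\cB$ and $\{x\}\times(\cB\setminus\{x\})$, omitting empty products. This removes the diagonal and at most doubles the size.

\emph{Size.} Each $\cC_j$ lies in an $r$-ball of $\cH$, so $|\cC_j|\le2|\cC|/3$. Hence the recursion has at most $\ell$ levels. On each level, the sizes $|\cC|$ sum to at most $(1+\varepsilon)^\ell n<3n$. Over all calls they sum to $O(n\log n)$. Every list $\cL'$ has $k=O_h(r\ell)=O_h(\log^3n)$ chains, so
\[
\tau(kL)=O_h(\log^{4\gamma}n).
\]
By Lemma~\ref{le:split}, a call outputs rectangles of total size $O_h(|\cC|\log^{4\gamma}n)$. The size bound follows.

\emph{Time.} Line~1 takes time $O_h(|\cC|\log^5n)$, line~2 takes $O_h(|\cC|\log^6n)$, and line~3 takes $O_h(|\cC|\log^{4\gamma+4}n)$. Line~4 and copying the data for the recursive calls take $O_h(|\cC|\log^3n)$. Summing over all calls completes the proof.
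\end{proof}

\subsection{Computing Chain Separators}

We now prove Theorem~\ref{th:sep}. We start by deleting every vertex, and then repeatedly halve the number of deleted pieces.

A \emph{bundle} is a connected vertex set that is given as a union of at most $36dr$ chains. A \emph{family} $\cF$ is a set of pairwise disjoint bundles, and $\cG-\cF$ is the graph without their vertices. We call $\cF$ \emph{separating} if every $r$-ball of $\cG-\cF$ has at most $2n/3$ vertices. For a vertex $x$ of $\cG-\cF$, let $\cN_s(x)$ be the set of bundles of $\cF$ that are adjacent to the $s$-ball of $x$ in $\cG-\cF$.

\mypar{Closure}
We first enlarge a family so that every ball is adjacent to few bundles. The counting argument follows the closure lemma of Drange et al.~\cite{drange}, and the updates follow Italiano's decremental reachability algorithm~\cite{italiano}.

\begin{lemma}\label{le:closure}
A family of $K\ge2$ bundles can be extended, in time $O_h(rn\log n)$, to a family of at most $2K$ bundles in which $|\cN_{12r}(x)|\le\lambda:=6d(1+\log K)$ for every remaining vertex $x$.
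\end{lemma}

\begin{proof}
Put $R=12r$. We work in phases. In the first phase all given bundles are \emph{active}. In each later phase, the bundles added in the previous phase are active. A phase adds bundles that are each adjacent to at least $3d$ active ones, until every $\cN_R(x)$ contains fewer than $6d$ active bundles.

Suppose that a phase has $t$ active bundles and adds $t'$ bundles. Contracting all of these gives a minor with $t+t'$ vertices and at least $3dt'$ edges. Thus $3dt'\le d(t+t')$, or $t'\le t/2$. So there are at most $1+\log K$ phases and at most $2K$ bundles. Balls only shrink when bundles are added, so the guarantees of the phases add up to the claimed bound $\lambda$.

It remains to carry out a phase in time $O_h(rn)$. Build an auxiliary DAG with a node $(x,i,\sigma)$ for every remaining vertex $x$, every $1\le i\le R$, and $\sigma\in\{+,-\}$. An edge $x\to y$ between remaining vertices gives the arcs $(x,i,+)\to(y,i,+)$ and $(y,i,-)\to(x,i,-)$. Add all arcs $(x,i,\sigma)\to(x,i+1,\sigma')$. Finally, give each active bundle a source node, with arcs to $(x,1,\pm)$ for its remaining neighbors $x$. This DAG has size $O_h(rn)$. An active bundle belongs to $\cN_R(x)$ exactly if its source reaches $(x,R,+)$ or $(x,R,-)$.

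Scan the nodes in topological order. Each scanned node stores the sources that currently reach it, of which there are fewer than $3d$. For each of them it stores a doubly linked list of the incoming arcs whose tails store that source. A source stores itself. To scan a node, form the union of the sets of its predecessors, and store it if it has fewer than $3d$ members. Otherwise, choose $3d$ members and follow the lists back to each. These paths project to $3d$ many $R$-walks with a common end. Their union is a bundle adjacent to $3d$ active bundles. Add it to the family and delete all nodes of its vertices.

When a node is deleted or loses a source, remove its outgoing arcs from the corresponding lists. When a list becomes empty, its node loses that source. As the auxiliary graph is acyclic, the stored sets remain exact. A scanned node never gains a source, so each arc is handled $O(d)$ times. Following the lists is paid for by the nodes that are then deleted. The phase thus takes time $O_h(rn)$. At its end, each of the two nodes $(x,R,\pm)$ is reached by fewer than $3d$ sources, as required.
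\end{proof}

\mypar{Halving}
After the closure, the bundles interact so sparsely that an ordinary vertex separator selects the few that are needed.

\begin{lemma}\label{le:halve}
There is a constant $K_0(h)$ such that a separating family of $K>K_0(h)$ bundles can be replaced by a separating family of at most $K/2$ bundles in time $O_h(rn\log^2n)$.
\end{lemma}

\begin{proof}
Let $\cF$ be the family produced by Lemma~\ref{le:closure}. It is still separating, and all sets $\cN_s$ below refer to it. Define a graph $\Gamma$ on $\cF$ in which two bundles are adjacent if some $\cN_{4r}(x)$ contains both. One pass over an auxiliary DAG as above computes all sets $\cN_{4r}(x)$ in time $O_h(\lambda rn)$. Then $\Gamma$ takes time $O(\lambda^2n)$.

\emph{The graph $\Gamma$ is sparse.} We sample in the manner of Clarkson and Shor~\cite{cs}. For every edge $e$ of $\Gamma$, fix a vertex $x_e$ with $e\subseteq\cN_{4r}(x_e)$. Sample each bundle independently with probability $1/\lambda$. Keep $e$ if the sampled members of $\cN_{12r}(x_e)$ are exactly the two ends of $e$. This has probability at least $\lambda^{-2}(1-1/\lambda)^\lambda\ge1/(4\lambda^2)$.

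If the $4r$-balls of $x_e$ and $x_{e'}$ in $\cG-\cF$ intersect, then $\cN_{4r}(x_{e'})\subseteq\cN_{12r}(x_e)$. So these balls are disjoint for distinct kept edges. Contracting each ball into one end of its edge shows that the sampled bundles and the kept edges form a minor of $\cG$. Taking expectations in the edge bound for this minor, we find that $\Gamma$ has at most $4\lambda^2\cdot d\cdot2K/\lambda=8d\lambda K$ edges.

Call a bundle \emph{heavy} if its degree in $\Gamma$ exceeds $64d\lambda$, and \emph{light} otherwise. At most $K/4$ bundles are heavy.

\emph{The new family.} Delete the heavy bundles, and grow a \emph{cell} from each light bundle in $4r$ rounds. Odd rounds search forwards from all vertices found so far, and even rounds search backwards. A newly found vertex joins the cell of the vertex from which it was found. The cells are disjoint and connected. They contain every vertex that has a $2r$-walk to a light bundle avoiding the heavy ones. Moreover, if a vertex $x$ of $\cG-\cF$ lies in the cell of a bundle $\beta$, then $\beta\in\cN_{4r}(x)$.

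Contract the cells and delete all other vertices to get a minor $\cM$. Weight each cell by its number of vertices, and let $\cX$ be the separator of $\cM$ given by Theorem~\ref{th:rw}. Let $\cF'$ consist of the heavy bundles, the bundles whose cells are in $\cX$, and the neighbors in $\Gamma$ of the latter. Then
\[
|\cF'|\le K/4+(1+64d\lambda)\,O_h(K^{2/3})\le K/2
\]
for all $K$ above a constant that depends only on $h$. All steps fit in the stated time.

\emph{The new family is separating.} Let $\cB$ be an $r$-ball of $\cG-\cF'$. The walks that define it lie inside it. So $\cB$ is connected, and any two of its vertices are joined by a $2r$-walk within $\cB$. If $\cB$ meets no bundle of $\cF$, then it is a ball of $\cG-\cF$ and has at most $2n/3$ vertices.

Otherwise, we claim that every $x\in\cB$ lies in a cell outside $\cX$. This is clear if $x$ lies in a bundle, since that bundle is not in $\cF'$. If $x$ lies in no bundle, follow a $2r$-walk within $\cB$ from $x$ until it first meets a bundle $\beta$. Then $\beta\notin\cF'$ and $\beta\in\cN_{2r}(x)$. In particular $\beta$ is light, so $x$ lies in the cell of some $\beta'\in\cN_{4r}(x)$. The bundles $\beta$ and $\beta'$ are equal or adjacent in $\Gamma$. As $\beta\notin\cF'$, the cell of $\beta'$ is not in $\cX$, which proves the claim.

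Since $\cB$ is connected, the cells that it meets lie in one component of $\cM-\cX$. Hence $|\cB|\le2n/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
The $n$ single vertices form a separating family. At most $\log n$ applications of Lemma~\ref{le:halve} leave at most $K_0(h)$ bundles, and each is a union of at most $36dr$ chains.
\end{proof}

\section{Counting traces}\label{sec:traces}

At this point Theorem~\ref{th:main} is proved with $\gamma=h-1$. We now prove Theorem~\ref{th:traces}, which makes the exponent independent of $h$. The idea is to cut a vertex off from the terminals by an absolute number of chains and $O_h(1)$ single vertices. A chain contributes a factor of $m+1$ to the number of traces, but a single vertex contributes only a factor of $2$.

We twice use a standard fact about trees. By adding lowest common ancestors, any $t\ge1$ marked nodes can be \emph{closed} to at most $2t$ marked nodes, so that each component of the remaining forest has at most two marked neighbors. At most $2t$ components have exactly two.

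\mypar{One torso}
In a \emph{partial orientation} some edges are oriented, and directed paths may use only these. The following proof uses a tree--cotree decomposition~\cite{eppstein} and, as in~\cite{ag}, crosses a vortex at the price of a few bags.

\begin{lemma}\label{le:torso}
Let $\cH$ be a $\kappa$-almost embeddable graph with an acyclic partial orientation. The cliques of $\cH$ have $O_\kappa(m^{34})$ different traces on any set $\cT$ of at most $m$ terminals, where $m\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Apices.} Euler genus is additive over components~\cite{mt}, so $\cH_0$ contains at most $\kappa$ disjoint copies of $K_5$. Let $\cX$ consist of the apices and the vertices of a maximal collection of such copies. Then $|\cX|\le6\kappa$. The trace of a clique $\cQ$ is determined by $\out(\cQ)\cap\cX$ and by the terminals that $\cQ\setminus\cX$ reaches on paths avoiding $\cX$. At the cost of a factor $2^{6\kappa}$, we may thus delete the apices, make all other edges at $\cX$ unoriented, and count only the cliques $\cQ$ of the original graph that avoid $\cX$. Each of these has at most four vertices outside the vortices. We may assume that a terminal remains.

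Unoriented edges do not change reachability. By adding some, we may assume that $\cH_0$ is connected and contains the path $v_1\cdots v_b$ along each disc, and that every vortex bag is a clique. Now $\cH$ is connected.

\emph{Step 2: Layers.} Start with one vertex as layer $0$. Form the next layers by repeating three steps in cyclic order: add all vertices reachable from those found so far, add all vertices that reach them, and add all their neighbors. The searches define a spanning tree of $\cH$. A path towards its root meets each layer in a chain or not at all. The layers of adjacent vertices differ by at most $3$, and the layers of the two ends of a directed path differ by at most $2$. Hence, if $i$ is the first layer that meets a clique $\cQ$, then
\begin{equation}\label{eq:window}
\out(\cQ)\text{ lies in the eight layers }i-2,\dots,i+5.
\end{equation}
The \emph{stem} of a vertex of $\cH_0$ is its tree path towards the root, stopped at the first boundary vertex if there is one. Stems are paths in $\cH_0$, since the non-boundary vertices of $\cH_0$ have all their edges in $\cH_0$.

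\emph{Step 3: Regions.} Put a new vertex, a \emph{hub}, in each disc, and join it to the boundary vertices of the disc. Add further edges, allowing loops and parallel edges, until every face is a disc bounded by at most three edges. Call the resulting embedded graph $\cH^+$. The stems and the edges joining each hub to its boundary vertices in the disc form a spanning forest of $\cH^+$ with at most $\kappa+1$ trees. Root these at the hubs and, for the possible remaining tree, at the vertex of layer $0$.

The \emph{shadow} of a vertex $v$ of $\cH$ is $\{v_j \mid v\in\cB_j\}$ if $v$ is in a vortex, and $\{v\}$ otherwise. Shadows are connected in $\cH^+$, and the shadows of adjacent vertices intersect or are adjacent. So the shadows along any walk of $\cH$ have a connected union.

Consider the graph on the faces of $\cH^+$ whose edges are dual to the non-forest edges. It has maximum degree three. It is connected, because a forest does not disconnect the surface. By Euler's formula, at most $2\kappa$ of its edges lie outside a spanning tree, which we fix. Mark both ends of these edges. For each terminal, also mark a face incident with a vertex of its shadow. Close the marked set in the fixed tree. A \emph{region} is either a single marked face or a component of the tree without the marked faces. There are $O_\kappa(m)$ regions.

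Each region $\cR$ has at most four \emph{anchors}. For a marked face, these are its vertices. Any other region is separated from the remaining faces by forest edges and at most two non-forest edges, and its anchors are the ends of the latter. Let $\cW_\cR$ be the set of vertices of $\cH$ whose shadow meets the forest path from some anchor to its root. A stem contains at most one boundary vertex. So $\cW_\cR$ is a union of at most four stems and at most four vortex bags. We claim:
\begin{quote}
$(*)$ If the shadow of $v$ contains a vertex incident with a face of $\cR$, then every walk in $\cH$ from $v$ to a terminal meets $\cW_\cR$.
\end{quote}
If $\cR$ is a marked face, then $v$ itself is in $\cW_\cR$. Otherwise, let $\partial\cR$ be the set of edges with a face of $\cR$ on exactly one side. Every vertex has even degree in $\partial\cR$. Add to $\partial\cR$, modulo $2$, each of its non-forest edges together with the forest paths from the two ends to their roots. The result lies in the forest and has even degree at all non-roots, so it is empty. Thus every vertex of $\partial\cR$ lies on the forest path of an anchor.

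Now take a walk from $v$ to a terminal. The union of its shadows is connected, and it is incident both with a face of $\cR$ and with a marked face. So it contains a vertex incident with faces both in and outside $\cR$. This vertex lies on $\partial\cR$, which proves $(*)$.

\emph{Step 4: Counting.} Let $\cW$ be the union of all sets $\cW_\cR$. Suppose first that the clique $\cQ$ has a vertex $v\notin\cW$, and choose a region $\cR$ for $v$ as in $(*)$. Any path from another vertex of $\cQ$ can be prefixed by $v$. So every path from $\cQ$ to a terminal meets $\cW_\cR$, and the trace of $\cQ$ equals that of $\out(\cQ)\cap\cW_\cR$.

There are $O_\kappa(m)$ choices for $\cR$. If the trace is nonempty, there are at most $8m$ choices for $i$ in~\eqref{eq:window}. Given both, the four stems contribute at most $32$ chains. The traces of the vertices of a chain are nested, so its subsets have at most $m+1$ different traces. The four bags have at most $2^{4\kappa}$ subsets. In total, such cliques have
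\[
1+O_\kappa(m)\cdot8m\cdot(m+1)^{32}\cdot2^{4\kappa}=O_\kappa(m^{34})
\]
different traces.

Suppose now that $\cQ\subseteq\cW$. Its vortex vertices form a clique within a fixed union of $O_\kappa(m)$ bags, so there are $O_\kappa(m)$ choices for them. Each of its at most four other vertices lies on one of $O_\kappa(m)$ stems. Choosing the stem, the layer, and one of the nested traces gives $O_\kappa(m^3)$ possible traces for such a vertex. These cliques therefore have $O_\kappa(m^{13})$ different traces.
\end{proof}

\mypar{General case}
It remains to combine the torsos.

\begin{proof}[Proof of Theorem~\ref{th:traces}]
Let $\cT$ be a set of $m\ge1$ terminals, and take a tree decomposition as in Theorem~\ref{th:rs}. For each terminal, mark one node whose bag contains it, and close the marked set. At most $2m$ nodes are marked.

Fix a marked node. In its torso, orient an edge from $x$ to $y$ if $y\prec x$ in $\cG$, and leave edges between incomparable vertices unoriented. Whenever a directed path of $\cG$ leaves the bag and returns, it does so within a single adhesion set. Hence reachability in the torso agrees with reachability in $\cG$.

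As terminals of the torso, take the members of $\cT$ in the bag, together with the adhesion sets of the incident tree edges that lead towards other marked nodes. These are $O_h(m)$ vertices, and every path from the bag to $\cT$ meets one of them. So the trace of a clique on them determines its trace on $\cT$ in $\cG$. By Lemma~\ref{le:torso}, the cliques of all marked torsos together have $O_h(m^{35})$ traces on $\cT$.

Now let $x$ be any vertex of $\cG$. If $x$ is in a marked bag, then $\{x\}$ is one of these cliques. Otherwise, all bags containing $x$ lie in one component of the tree without the marked nodes. Every path from $x$ to $\cT$ meets one of the at most two adhesion sets that join this component to marked nodes. Thus the trace of $x$ is the trace of a subset of these adhesion sets. If there is only one adhesion set, the subset is a clique of a marked torso and has been counted. At most $2m$ components have two, and each of them gives $O_h(1)$ further traces. The same argument applies to the reverse of $\cG$.
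\end{proof}

\section{Conclusions}

We showed that the zeta and M\"obius transforms take near-linear time on all DAGs that exclude a fixed minor, whatever their width, and that the exponent of the logarithm can be bounded independently of the minor. The main idea is that a small number of traces turns overlapping chain separators into an exact partition of the order relation.

The result is asymptotic. We have neither optimized the large constants nor implemented the algorithm, and we make no claim that it outperforms~\cite{psp} at practical sizes. Two questions remain open here. One is the best exponent in Theorem~\ref{th:traces}, which is at least $2$, as a directed grid shows. The other is whether $O_h(n\log n)$ operations suffice for the two transforms.

\end{document}
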